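# How Much Transition Noise Can the Logistic Bellman Error Survive?

Claude

*Autonomous unpublished manuscript*

## Abstract

The Gumbel law for Q-value errors and the Logistic law for Bellman errors were derived for deterministic transitions. We ask how much transition noise they can absorb, and find a phase transition. We study Q-iteration on a tree with a constant reward, $n$ actions, transition probabilities $p_1\ge\dots\ge p_m$ and any log-concave initialization. The standardized Bellman error always has a limit law that does not depend on the initialization. In the *Logistic phase*, this law has an exact Logistic summand and fluctuations contract at rate exactly $\gamma p_1$. In the *averaging phase*, there is no such summand and the tails lie strictly between exponential and Normal. The transition occurs when an explicit entropy of the transition probabilities reaches order $\log n$. For many actions, with $p_2/p_1$ bounded away from one, we find the sharp constant. Finally, inside the Logistic phase, Normal initialization gives smaller fluctuations than Gumbel initialization by the factor $(\log t)^{-\log_2(p_1/p_2)+o(1)}$ after $t$ iterations.

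## 1 Introduction

Value-based reinforcement learning fits a Q-function by reducing its Bellman error, and a model for that error suggests a loss function. Garg et al. (2023) modeled Q-value errors by the Gumbel distribution, which is stable under maximization. Lv & Zhou (2023) followed a Gumbel initialization through Q-iteration and concluded that the Bellman error, a difference of two Gumbel variables, is approximately Logistic. They also proposed treating Normal initialization as approximately Gumbel.

Both derivations need deterministic transitions. With stochastic transitions every maximum is followed by an average, and averages of Gumbel variables are not Gumbel. Garg et al. (Appendix A.2.1) guess that some mix of Gumbel and Gaussian laws results, and both papers leave this case for future work.

The closest other work concerns equally likely successors. There the recursion is that of optimal paths on the diamond lattice (Derrida & Griffiths, 1989). Monthus & Garel (2008) derived its tail exponents assuming that a scaling limit exists. Khristoforov et al. (2016) proved convergence for related recursions with fresh multiplicative noise at every level. We will see that equal probabilities always destroy the Logistic law. The phase in which it survives appears only when one successor is more likely than the others.

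This leads to our question: *how much transition noise can be added before the Logistic component of the Bellman error disappears?* Since averaging acts at every iteration, one might expect any amount to remove it eventually. This is false. Our contributions are the following.

- We prove that there are exactly two phases. In one of them the limiting Bellman error keeps an exact Logistic summand, whatever the log-concave initialization (Theorem 1).
- We locate the transition up to an absolute constant for all parameters, and sharply for many actions when $p_2/p_1$ stays away from one (Theorem 2).
- We show that Normal and Gumbel initialization give the same limiting shape but different scales, and we compute the exponent of the difference (Theorem 3).

Section 2 fixes notation. Section 3 characterizes the Bellman error, Section 4 locates the transition, and Section 5 treats Normal initialization. Section 6 concludes. All proofs are in Appendix A.

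## 2 Preliminaries

### 2.1 Concepts and Notations

Each state $s$ offers $n\ge2$ actions. The pair $(s,a)$ leads to the state $\mathcal T_j(s,a)$ with probability $p_j$, where $m\ge2$ and $p_1\ge\dots\ge p_m>0$. We write $w_j=p_j/p_1$. The discount factor is $\gamma\in(0,1)$.

The standard deviation of $X$ is $\sigma(X)$, and $X^{(1)},X^{(2)},\dots$ are independent copies of $X$. We call $G$ a *summand* of $X$ if $X\overset d=G+Y$ with $Y$ independent of $G$. Positive constants $c,C$ may change from line to line.

### 2.2 Bellman Equation

Q-iteration and its Bellman error are
$$
\hat Q^{t+1}(s,a)=r(s,a)+\gamma\sum_{j=1}^m p_j\max_{a'}\hat Q^t(\mathcal T_j(s,a),a'),\qquad \varepsilon^t=\hat Q^{t+1}-\hat Q^t .
$$
The corresponding operations on laws are
$$
\mathsf AX=\sum_{j=1}^m w_jX^{(j)},\qquad \mathsf MX=\max_{i\le n}X^{(i)},\qquad \Phi=\mathsf M\circ\mathsf A .
$$

### 2.3 Gumbel, Logistic and Log-Concave Distributions

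A standard Gumbel variable $G$ has CDF $\exp(-e^{-x})$. It satisfies $\max_i(G^{(i)}+x_i)\overset d=G+\log\sum_ie^{x_i}$, and $b(G^{(1)}-G^{(2)})$ is $\mathrm{Logistic}(0,b)$.

We call a variable log-concave if it has a log-concave density. Gumbel, Normal and uniform variables are examples. Both $\mathsf A$ and $\mathsf M$ preserve this property.

**Definition 1 (Profile and entropy).** Let $X$ be log-concave with density $f$ and CDF $F$. For $u\in(0,1)$, its *profile* and *hazard rate* are
$$
I_X(u)=f(F^{-1}(u)),\qquad h_X(u)=\frac{I_X(u)}{1-u}.
$$
For any variable $X$ we put $\Lambda_X(\theta)=\log\mathbb Ee^{\theta X}$ and define the *entropy* $S_X(\theta)=\theta\Lambda_X'(\theta)-\Lambda_X(\theta)$.

The entropy is the KL divergence of the law tilted by $e^{\theta x}$ from the original law. It is nonnegative, nondecreasing in $\theta\ge0$, and additive over independent sums.

We use three standard facts. For the bijection in (F1) see Bobkov (1996), and for the convergence in (F3) see Cule & Samworth (2010).

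**(F1)** Profiles identify log-concave laws, up to translation, with positive concave functions on $(0,1)$. Moreover $I_{cX}=I_X/c$. Thus $\Phi$ acts on profiles and $\Phi(cI)=c\,\Phi I$. Concavity gives
$$
2\min(u,1-u)\le I(u)/I(\tfrac12)\le2. \tag{1}
$$
The numbers $\sigma(X)$, $1/\sup f$ and $1/I_X(\frac12)$ agree up to absolute constants.

**(F2)** The hazard rate is nondecreasing, with limit $\kappa(X)\in(0,\infty]$ at $u=1$. For $\theta\ge0$, $\Lambda_X(\theta)$ is finite exactly when $\theta<\kappa(X)$. Hence $\kappa(\Phi X)=\kappa(\mathsf AX)=\kappa(X)$.

**(F3)** Locally uniform convergence of profiles to a profile is equivalent to convergence in law of the centered variables. It implies convergence of moments and of densities inside the support. It also implies locally uniform convergence of $\Lambda$ and its derivatives on $[0,\kappa)$, where $\kappa$ belongs to the limit. In particular $\Phi$ is continuous. The set $\mathcal K$ of profiles with $I(\frac12)=1$ is convex and compact.

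## 3 Characterization of Bellman Error under Stochastic Transitions

### 3.1 Assumptions and Lemmas

**Assumption 1.** The states form a rooted tree in which the $nm$ successors of each state are its distinct children.

**Assumption 2.** The reward is constant.

**Assumption 3.** The initial values $\hat Q^0(s,a)$ are i.i.d. and log-concave.

Assumption 1 is a stochastic version of the injectivity assumption of Lv & Zhou. Assumption 2 is the setting of their Example 1, in which all actions stay in competition. Assumption 3 covers both of their initializations.

We fix $(s,a)$ and drop it from the notation. With $X_0=\mathsf M\hat Q^0$ and $X_t=\Phi^tX_0$, induction gives
$$
\hat Q^{t+1}\overset d=\text{const}+(\gamma p_1)^{t+1}\,\mathsf AX_t. \tag{2}
$$
Also, $\hat Q^t$ and $\hat Q^{t+1}$ are independent, because they use initial values at different depths.

**Lemma 1.** *For log-concave $X$ and $0\le\theta<\kappa(X)$,*
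$$
S_{\Phi X}(\theta)\ge S_X(\theta)+\sum_{j\ge2}S_X(w_j\theta)-\log n. \tag{3}
$$
*Moreover, $S_X(\theta)\to\infty$ as $\theta\sigma(X)\to\infty$, uniformly in $X$. For fixed $X$, $S_X(\theta)\to\infty$ as $\theta\uparrow\kappa(X)$.*

Inequality (3) shows the competition behind the transition. The less likely successors add entropy at each iteration, and the choice of an action removes at most $\log n$. A similar balance governs polymers on trees (Kahane & Peyrière, 1976; Derrida & Spohn, 1988). Here the disorder is produced by the evolving law itself.

For the next lemma, put $V_-(u)=u^{-1/2}$ and $V_+(u)=(1-u)^{-1/2}$.

**Lemma 2.** *For any profiles $I,J$ there are probability measures $P(u,\cdot)$ on $(0,1)$ such that*
$$
\log\frac{\Phi J}{\Phi I}=P\log\frac JI ,
$$
*with the following properties.*

*(a) $PV_-\le\frac12V_-+2m^2$.*

*(b) Suppose the law with profile $I$ has support $\mathbb R$. For each compact interval $B\subset(0,1)$ there is $c>0$, independent of $J$, such that $P(u,dv)\ge c\,\mathbf 1_B(v)\,dv$ for all $u\in B$.*

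*(c) There is $M_0=M_0(n,p)$ such that, if $h_I(u_0)>M_0I(\frac12)$ and $h_J(u_0)>M_0J(\frac12)$ for some $u_0$, then $PV_+\le\frac12V_++C(n,p,u_0)$.*

In particular, $I\le J$ implies $\Phi I\le\Phi J$. For convolutions this monotonicity goes back to Lewis & Thompson (1981).

**Lemma 3.** *There are $\rho\in[1,\|w\|_2]$ and a log-concave $X_*$ with support $\mathbb R$ such that $\Phi X_*\overset d=\rho X_*$. For each $\rho'\in(0,\rho)$ there is $c>0$ such that, for all $t$ and all log-concave $X$,*
$$
\sigma(\Phi^tX)\ge c\,\rho'^{\,t}\,\sigma(X). \tag{4}
$$
*If $\rho=1$, then $w_2<1$ and $X_*$ can be scaled so that $\kappa(X_*)=1$. With this scaling, $G$ is a summand of $X_*$ and*
$$
\sum_{j\ge2}S_{X_*}(w_j)\le\log n. \tag{5}
$$

We fix such an $X_*$, scaled in this way if $\rho=1$, and write $I_*,h_*,\Lambda_*,S_*$ for its functions.

**Lemma 4.** *Let $\rho=1$. If profiles $(I_t)_{t\in\mathbb Z}$ satisfy $I_{t+1}=\Phi I_t$ for all $t$, then there is $c>0$ with $I_t=cI_*$ for all $t$.*

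Lemma 4 is the main step. The contraction argument that works for $\rho>1$ is unavailable here, and Theorem 3 shows that the scale can drift forever. We classify solutions defined for all time instead, a strategy familiar from reaction–diffusion equations (Berestycki & Hamel, 2007).

### 3.2 The Two Phases

Let $\lambda=p_1\rho$, let $Z$ be $\mathsf AX_*$ minus its mean, and define the scale $\beta_t=\sigma(\hat Q^t)/\sigma(Z)$.

**Theorem 1 (Two phases of the Bellman error).** *Under Assumptions 1–3, $\beta_{t+1}/\beta_t\to\gamma\lambda$ and*
$$
\frac{\hat Q^t-\mathbb E\hat Q^t}{\beta_t}\overset d\longrightarrow Z,\qquad 
\frac{\varepsilon^t-\mathbb E\varepsilon^t}{\beta_t}\overset d\longrightarrow\mathcal E:=\gamma\lambda Z^{(1)}-Z^{(2)},
$$
*uniformly over the initial law. Exactly one of the following holds, depending only on $(n,p)$.*

1. ***Logistic phase: $\lambda=p_1$.*** *Then $Z$ has a standard Gumbel summand and $\mathcal E$ has a $\mathrm{Logistic}(0,\gamma p_1)$ summand. As $x\to\infty$,*
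$$
-\log\mathbb P(\mathcal E>x)\sim\frac{x}{\gamma p_1},\qquad-\log\mathbb P(\mathcal E<-x)\sim x.
$$
*Gumbel initialization with scale $\beta$ gives $\beta_t\sim\beta(\gamma p_1)^t$.*

2. ***Averaging phase: $p_1<\lambda<\|p\|_2$.*** *Define $\alpha\in(1,2)$ by $\|p\|_{\alpha/(\alpha-1)}=\lambda$. As $x\to\infty$,*
$$
-\log\mathbb P(\pm\mathcal E>x)\asymp x^\alpha,\qquad -\log\mathbb P(Z>x)\asymp x^\alpha .
$$
*Neither $Z$ nor $\mathcal E$ has a Gumbel or Logistic summand of any scale. Every initialization gives $\beta_t\sim c(\gamma\lambda)^t$ for some $c>0$.*

In the averaging phase, the tail of $Z$ rules out every finite independent sum or finite mixture of Gumbel and Normal laws.

**Remark 1.** Changing every reward by at most $R$ changes $\hat Q^t$ by at most $R/(1-\gamma)$. The convergence is uniform, so the two limit laws also hold for arbitrary bounded rewards along any sequence of initializations and times with $t\to\infty$ and $\beta_t\to\infty$. This is the regime in which initialization noise still dominates the rewards.

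## 4 The Transition Noise Threshold and Bellman Error

Since $\Lambda_G(\theta)=\log\Gamma(1-\theta)$, the Gumbel entropy is
$$
S_G(\theta)=\sum_{k\ge2}\Big(1-\frac1k\Big)\zeta(k)\theta^k,\qquad \frac{\theta^2}{2(1-\theta)}\le S_G(\theta)\le\frac{\theta^2}{1-\theta}.
$$
We set $S_G(1)=\infty$ and measure transition noise by
$$
\mathcal H(p)=\sum_{j\ge2}S_G(p_j/p_1).
$$
We call $(n,p)$ *strictly Logistic* if $\rho=1$ and (5) is strict.

**Theorem 2 (Location of the transition).**

1. *If $\mathcal H(p)>\log n$, then $(n,p)$ is in the averaging phase.*
2. *There is an absolute constant $c_0>0$ such that $(n,p)$ is strictly Logistic whenever $\mathcal H(p)\le c_0\log n$.*
3. *For each $\eta\in(0,1)$ there is $n_0(\eta)$ such that $(n,p)$ is strictly Logistic whenever $n\ge n_0$, $p_2\le(1-\eta)p_1$ and $\mathcal H(p)\le(1-\eta)\log n$.*

Both phases therefore occur for every $n,m\ge2$. Nearly deterministic transitions are Logistic, and transitions with $p_1=p_2$ are averaging.

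**Example 1.** With two successors and many actions, the transition occurs at $p_1-p_2\asymp1/\log n$. The Logistic summand can thus survive an almost fair coin toss at every step.

**Example 2.** Suppose an action reaches its intended state with probability $p_1=x/\sqrt{m\log n}$, and otherwise slips uniformly to one of $m-1$ other states. Let $n\to\infty$ and $m/\log n\to\infty$. Then $w_2\to0$ and $\mathcal H(p)\sim\pi^2\log n/(12x^2)$. The phase is eventually Logistic if $x>\pi/\sqrt{12}$ and averaging if $x<\pi/\sqrt{12}$. The Logistic summand can survive even when the intended state is rarely reached.

## 5 Normal Initialization in the Logistic Phase

By Theorem 1, Normal and Gumbel initialization lead to the same shape. Their scales, however, separate.

**Theorem 3 (Scale under light-tailed initialization).** *Let Assumptions 1–3 hold and let $(n,p)$ be strictly Logistic. Suppose $\Lambda_{\hat Q^0}(\theta)$ grows at most polynomially as $\theta\to+\infty$, as it does for Normal and uniform initialization. Then*
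$$
\beta_t=(\gamma p_1)^t\,(\log t)^{-\log_2(p_1/p_2)+o(1)}.
$$

The exponent does not depend on $n$ or on the initial law. The base $2$ appears because each further reduction of $\beta_t/(\gamma p_1)^t$ by the factor $p_2/p_1$ roughly squares the elapsed time.

**Remark 2.** With deterministic transitions, $\hat Q^t$ is an affine function of a maximum of $n^t$ initial values. Its standard deviation is then of order $\gamma^t/\sqrt t$ for Normal initialization. For uniform initialization it is of order $(\gamma/n)^t$, and the limit is a reflected exponential law with no Gumbel summand. In that case a small amount of transition noise *creates* the Gumbel summand.

## 6 Conclusion and Future Direction

The Logistic component of the Bellman error survives transition noise up to an entropy of order $\log n$, and is absent beyond it. Our results concern exact Q-iteration on trees with log-concave initialization. They do not cover merging trajectories, function approximation, or the late stage in which unequal rewards separate the actions. Two further questions remain open: the exact phase boundary for fixed $n$, and the analogue of Theorem 3 when (5) is an equality.

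## A Proof for Lemmas and Theorems

### A.1 Proof for Lemma 1

Let $Y=\mathsf AX$ have CDF $F_Y$, and let $\mathbb E^\theta$ denote expectation tilted by $e^{\theta Y}$. The law of $\mathsf MY$ has density $nF_Y^{n-1}$ with respect to the law of $Y$. Hence
$$
\Lambda_{\Phi X}(\theta)=\sum_j\Lambda_X(w_j\theta)+\log n+\log\mathbb E^\theta F_Y(Y)^{n-1}. \tag{6}
$$
The last term is nonpositive and nondecreasing in $\theta$. Applying $\theta\partial_\theta-1$ gives (3).

For later use, note that for every $x$,
$$
\mathbb E^\theta F_Y(Y)^{n-1}\ge F_Y(x)^{n-1}\big(1-e^{\theta x}/\mathbb Ee^{\theta Y}\big). \tag{7}
$$
So the last term of (6) tends to zero whenever $Y$ stays tight, $\theta\ge0$ stays bounded and $\mathbb Ee^{\theta Y}\to\infty$.

Now let $\ell=e^{\theta X-\Lambda_X(\theta)}$, so that $S_X(\theta)=\mathbb E\,\ell\log\ell$. For $K>1$,
$$
\mathbb E[\ell;\ell\le K]\le\frac1K+\frac{2K\log K\,\sup f}{\theta},\qquad 
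S_X(\theta)\ge-\frac1e+\mathbb E[\ell;\ell>K]\log K.
$$
With (F1), this proves the uniform divergence. If $\kappa(X)<\infty$, then $\Lambda_X(\theta)\to\infty$ as $\theta\uparrow\kappa(X)$. Since $(\Lambda_X/\theta)'=S_X/\theta^2$, the monotone function $S_X$ diverges too. ∎

### A.2 Proof for Lemma 2

By homogeneity we may take $I,J\in\mathcal K$. Call a profile *regular* if it is smooth, proportional to $u$ near $0$, and proportional to $1-u$ near $1$. Its density is smooth and positive with exactly exponential tails, which justifies the differentiations below. We first assume that $I$ and $J$ are regular.

**The representation.** Put $g=\log(J/I)$ and $I_\tau=I^{1-\tau}J^\tau$ for $0\le\tau\le1$. Geometric means of positive concave functions are concave, so $I_\tau\in\mathcal K$ is regular. Let $F$ be its CDF with median zero. For i.i.d. uniform $U_j$, set
$$
\xi_j=F^{-1}(U_j)=\int_{1/2}^{U_j}\frac{dy}{I_\tau(y)},\qquad Y=\sum_jw_j\xi_j,\qquad Y_j=Y-w_j\xi_j.
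$$
Then $\partial_\tau\xi_j=-H(\xi_j)$, where $H'=g\circ F$. The $v$-quantile $z$ of $Y$ satisfies $\partial_\tau z=\mathbb E[\partial_\tau Y\mid Y=z]$. Differentiating in $v$ and using $I_Y=1/\partial_vz$ gives
$$
\partial_\tau\log I_Y(v)=\sum_j\int g(F(x))\,k_j(z,x)\,dx,\qquad k_j(z,x)=w_j\,\partial_z\mathbb P(\xi_j>x\mid Y=z).
$$
By log-concavity, the conditional laws of $\xi_j$ and of $Y_j$ given $Y=z$ increase stochastically in $z$ (Efron, 1965). Thus $k_j\ge0$. The total mass is $\sum_j\int k_j\,dx=\partial_z\mathbb E[Y\mid Y=z]=1$.

Write $\mathbb P(\xi_j>x\mid Y=z)=\Theta(z-w_jx,z)$, where $\Theta(y,z)=\mathbb P(Y_j<y\mid Y=z)$. Since $\Theta$ is nonincreasing in its second argument,
$$
k_j(z,x)\le\pi_j(x), \tag{8}
$$
where $\pi_j$ is the density of $\xi_j$ given $Y=z$.

Because $\Phi I_\tau(u)=nu^{1-1/n}I_Y(u^{1/n})$, we take $v=u^{1/n}$. Let $P_\tau(u,\cdot)$ be the image of $\sum_jk_j(z,x)\,dx$ under $F$. Then $P=\int_0^1P_\tau\,d\tau$ gives the required identity.

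**Part (a).** By (8) and stochastic monotonicity,
$$
P_\tau V_-(u)\le\sum_j\mathbb E[U_j^{-1/2}\mid Y\le z]\le\frac mv\int_0^vy^{-1/2}dy\le2m\,u^{-1/4}\le\tfrac12V_-(u)+2m^2 .
$$

**Part (c).** Put $\bar v=1-v\ge(1-u)/n$. Given $Y\ge z$, the variable $(1-U_j)/\bar v$ has density
$$
\phi_j(y)=\mathbb P\big(Y_j\ge z-w_jF^{-1}(1-y\bar v)\big),\qquad 0<y<1/\bar v.
$$
This density is nonincreasing and at most one. As in (a), for all regular $I,J$,
$$
P_\tau V_+(u)\le\bar v^{-1/2}\sum_j\int y^{-1/2}\phi_j(y)\,dy\le2m\,\bar v^{-1/2}. \tag{9}
$$
Take $L=196m^2n$ and $M_0=4L\log L/w_m$. If $L\bar v>1-u_0$, then (9) is bounded by a constant.

Otherwise, the hazard rate of $I_\tau$ exceeds $M_0$ on $[1-L\bar v,1)$, so
$$
F^{-1}(1-\bar v/L)-F^{-1}(1-L\bar v)\le2\log L/M_0.
$$
The density of $Y_j$ is at most $2/w_m$. Therefore $\phi_j(1/L)\le\phi_j(L)+1/L\le2/L$. Splitting at $1/L$ and $L$ bounds each integral in (9) by $7L^{-1/2}$. Hence $P_\tau V_+(u)\le7m\sqrt{n/L}\,V_+(u)=\frac12V_+(u)$.

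**Part (b).** Let $b$ be the derivative of the log-density of $Y_1$, a nonincreasing function. Differentiating the conditional density gives
$$
k_1(z,x)=\iint_{x'<x<x''}\big[b(z-x'')-b(z-x')\big]\pi_1(x')\pi_1(x'')\,dx'dx''.
$$
Fix any profile $I\in\mathcal K$ with full support, regular or not. By (F3) and concavity of log-densities, the following hold uniformly over regular profiles in some neighborhood of $I$:

- the values $z$ and $x$ corresponding to $u\in B$ and $F(x)\in B$ are bounded;
- for some $R$ and $c>0$, we have $b\ge c$ on $(-\infty,-R]$ and $b\le0$ on $[R,\infty)$;
- $\pi_1$ is bounded below on any compact interval chosen in advance.

Restricting $x'$ and $x''$ to unit intervals far to the left and right gives $k_1\ge c$. By (1), there is $\tau_0>0$ such that $I^{1-\tau}J^\tau$ lies in this neighborhood for all $\tau\le\tau_0$ and all $J\in\mathcal K$. This remains true if $I$ is replaced by a nearby profile. Since $F'\le2$, (b) follows.

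**General profiles.** Approximate $I$ and $J$ by regular profiles in $\mathcal K$, for instance by rounding the corners of inscribed polygons. Fix $u$. By (a) and (9), the approximating measures have bounded integrals of $V_-+V_+$. A subsequence therefore converges weakly on $(0,1)$. By (1), the approximating functions $g$ satisfy $|g(y)|\le-\log\min(y,1-y)$, so they are uniformly integrable. The identity and (a)–(c) pass to the limit. ∎

### A.3 Proof for Lemma 3

**Existence.** We use the usual perturbation argument of Krein–Rutman theory. For $\epsilon>0$, apply the Schauder–Tychonoff theorem to $I\mapsto(\Phi I+\epsilon)/(\Phi I(\frac12)+\epsilon)$. It gives $I_\epsilon\in\mathcal K$ and $\mu_\epsilon>0$ with $\Phi I_\epsilon+\epsilon=\mu_\epsilon I_\epsilon$.

Since $I_\epsilon$ is bounded below, every $I\in\mathcal K$ satisfies $I\le C_\epsilon I_\epsilon$. By monotonicity, $\Phi^tI\le C_\epsilon\mu_\epsilon^tI_\epsilon$. Along a subsequence $\epsilon\to0$ we have $I_\epsilon\to I_*$ and $\mu_\epsilon\to1/\rho\in(0,\infty)$. This gives $\Phi I_*=I_*/\rho$ and (4).

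**Upper bound on $\rho$.** Talagrand's inequality (see Cordero-Erausquin & Ledoux, 2012) states that, for a Lipschitz function $\varphi$ of i.i.d. standard Normal variables,
$$
\operatorname{Var}\varphi\le C\sum_i\frac{\|\partial_i\varphi\|_2^2}{1+\log(\|\partial_i\varphi\|_2/\|\partial_i\varphi\|_1)} .
$$
For standard Normal $N$, view $\Phi^tN$ as a function of $(nm)^t$ leaves. The derivative at a leaf is $w_{j_1}\cdots w_{j_t}$ times the indicator that all $t$ maxima above it select its branch. By symmetry this event has probability $n^{-t}$. Hence
$$
\sigma(\Phi^tN)\le C\|w\|_2^t/\sqrt t. \tag{10}
$$
With (4), this gives $\rho\le\|w\|_2$.

**Lower bound on $\rho$.** Suppose $\rho\le1$. Then $S_*(\rho\theta)\le S_*(\theta)$, so (3) gives $\sum_{j\ge2}S_*(w_j\theta)\le\log n$ for all $\theta<\kappa(X_*)$. Lemma 1 forces $\kappa(X_*)<\infty$ and $w_2<1$. Since $\Phi$ preserves $\kappa$, we get $\rho=1$, and (5) follows.

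**Support.** Translating $X$ by $x$ translates $\Phi X$ by $x/p_1$, and $1/p_1=\|w\|_1>\rho$. We can therefore translate $X_*$ so that $\Phi X_*\overset d=\rho X_*$. Any finite endpoint of its support must then be $0$. Also $\rho\,\mathbb EX_*>\mathbb EX_*/p_1$, so $\mathbb EX_*<0$ and the support is unbounded below. If $\rho=1$, it is unbounded above because $\kappa(X_*)<\infty$.

If $\rho>1$, then $\kappa(X_*)=\infty$ by (F2), and for $\theta\ge0$,
$$
\sum_j\Lambda_*(w_j\theta)\le\Lambda_*(\rho\theta)\le\sum_j\Lambda_*(w_j\theta)+\log n. \tag{11}
$$
Define $q\ge2$ by $\|w\|_q=\rho$. Induction over the intervals $[\rho^k\theta_0,\rho^{k+1}\theta_0]$, starting from $[w_m\theta_0/\rho,\theta_0]$, proves the following.

**(R)** Let $\varphi$ be continuous on $(0,\infty)$. If $\varphi$ is eventually positive and $\varphi(\rho\theta)\ge\sum_j\varphi(w_j\theta)$, then $\varphi(\theta)\ge c\theta^q$ for large $\theta$. If the reverse inequality holds, then $\varphi(\theta)\le C\theta^q$ for large $\theta$.

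Suppose $X_*\le0$. Then $\varphi=-\Lambda_*-\frac{\log n}{m-1}$ tends to infinity, and (11) and (R) give $\varphi\ge c\theta^q$. This contradicts Jensen's bound $-\Lambda_*(\theta)\le\theta|\mathbb EX_*|$. So the support is $\mathbb R$.

**The Gumbel summand.** Let $\rho=1$, and let $F_*$ be the CDF of $X_*$. We follow the martingale argument of Lalley & Sellke (1987). Consider a branching random walk $(y_v)$ on the $n$-ary tree with i.i.d. steps distributed as $\sum_{j\ge2}w_jX_*^{(j)}$. By the fixed point equation,
$$
N_k(x)=\prod_{|v|=k}F_*(x-y_v)
$$
is a bounded martingale with mean $F_*(x)$. Doob's inequality for $1-N_k(x)$ gives
$$
\mathbb P\big(\sup_vy_v>x\big)\le\frac{1-F_*(x)}{1-F_*(0)} .
$$
Thus $\sup_vy_v<\infty$ almost surely. The steps are unbounded above, so the conditional Borel–Cantelli lemma forces $\max_{|v|=k}y_v\to-\infty$.

The hazard rate tends to one, so $\log F_*(x+y)/\log F_*(y)\to e^{-x}$ as $y\to\infty$. Hence $N_\infty(x)=\exp(-We^{-x})$ with $W=-\log N_\infty(0)$. Taking expectations gives $F_*(x)=\mathbb E\exp(-We^{-x})$. Letting $x\to\pm\infty$ shows that $0<W<\infty$ almost surely. Therefore $X_*\overset d=G+\log W$. ∎

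### A.4 Proof for Lemma 4

Put $g_t=\log(I_t/I_*)$. Let $X_t$ be the centered variable with profile $I_t$. Iterating Lemma 2(a) shows that, for $s\le t$, $A\in\mathbb R$ and $B\ge0$,
$$
\pm g_s\ge A-BV_-\quad\Longrightarrow\quad\pm g_t\ge A-B\,(2^{s-t}V_-+4m^2). \tag{12}
$$

**Step 1: $\kappa$ is finite and $g$ is bounded.** Let $a_t=g_t(\frac12)$. We have $g_s\ge a_s-C-V_-$. For $u\le\frac12$ this follows from (1). For $u\ge\frac12$ it follows from monotonicity of the hazard rate and $h_*\le1$. By (12),
$$
a_t\ge a_s-C\qquad(s\le t).
$$
All $X_t$ share the same $\kappa$. Summing (3) gives, for $0<\theta<\kappa$ and every $k$,
$$
\sum_{s=-k}^{-1}\big(S_{X_s}(w_2\theta)-\log n\big)\le S_{X_0}(\theta)<\infty. \tag{13}
$$
If $(a_s)$ were unbounded below, then $a_s\to-\infty$ and $\sigma(X_s)\to\infty$ as $s\to-\infty$. Lemma 1 would then contradict (13). So $(a_s)$ is bounded below.

For $s\le0$ we have $a_s\le a_0+C$, so $\sigma(X_s)\ge c$. If $\kappa=\infty$, a large $\theta$ would again contradict (13). Hence $\kappa<\infty$, and we rescale the sequence so that $\kappa=1$. Then
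$$
g_t\le-\log h_*. \tag{14}
$$
We now have $|g_s|\le C+V_-$ for all $s$. Letting $s\to-\infty$ in (12) shows that $g$ is bounded on $\mathbb Z\times(0,1)$.

**Step 2: extrema are approached away from $u=0$.** Let $\xi_t$ be either $\sup g-g_t$ or $g_t-\inf g$, with the extrema taken over all $t$ and $u$. Put $\delta=(8m^2)^{-2}$. We claim that
$$
\inf_{[\delta,1)}\xi_s\to0\qquad(s\to-\infty). \tag{15}
$$
Otherwise there is $a>0$ such that $\xi_s\ge a(1-\sqrt\delta\,V_-)$ on $(0,1)$ along a sequence $s\to-\infty$. Then (12) gives $\xi_t\ge a/2$ everywhere, which contradicts $\inf\xi=0$.

**Step 3: $g\le0$.** Suppose $\sup g>0$, and take $\xi_t=\sup g-g_t$. By (14), $\xi_t\ge\frac12\sup g$ on some interval $[u_1,1)$, for all $t$. Apply Lemma 2(b) with an interval $B$ that contains $[\delta,u_1]$ and extends beyond $u_1$. It gives $\xi_{t+1}\ge c$ on $[\delta,u_1]$ for all $t$, contradicting (15).

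Undoing the rescaling, *every* two-sided orbit satisfies $I_t\le\kappa I_*$.

**Step 4: the remote past.** Suppose $\inf g=\log b$ with $b<1$, and take $\xi_t=g_t-\log b$. We show that $I_s\to bI_*$ as $s\to-\infty$.

Given $s_k\to-\infty$, pass to a subsequence along which $I_{s_k+t}\to J_t$ for every $t$. Then $(J_t)$ is a two-sided orbit with $J_t\ge bI_*$. By (15) there are $u_k\in[\delta,1)$ with $\xi_{s_k+1}(u_k)\to0$. We may assume $u_k\to u_\infty$.

- If $u_\infty<1$, then $J_1(u_\infty)=bI_*(u_\infty)$. The continuous nonnegative function $\log(J_0/bI_*)$ thus has integral zero against $P(u_\infty,\cdot)$. By Lemma 2(b), it vanishes.
- If $u_\infty=1$, monotonicity of hazard rates gives $h_{J_1}\le b$. So $(J_t)$ has $\kappa\le b$, and Step 3 gives $J_0\le bI_*$.

In both cases $J_0=bI_*$.

**Step 5: contradiction.** Since $w_2<1$, we can choose equally spaced numbers
$$
b<\theta_1<\theta_2<\theta_3<\min(1,b/w_2).
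$$
Put $D(X)=\Lambda_X(\theta_1)-2\Lambda_X(\theta_2)+\Lambda_X(\theta_3)$. This is nonnegative and invariant under translation. It is finite for each $X_s$, because $\kappa=1$.

As $s\to-\infty$, Step 4 shows that $\mathsf AX_s$ converges to a law with $\kappa=b<\theta_1$. Fatou's lemma gives $\mathbb Ee^{\theta_i\mathsf AX_s}\to\infty$. By (6) and (7),
$$
D(X_{s+1})=D(X_s)+\sum_{j\ge2}D(w_jX_s)+o(1).
$$
Since $w_2\theta_3<b$, (F3) gives $D(w_2X_s)\to D(w_2X_*/b)>0$. Thus $D(X_s)\le D(X_{s+1})-c$ for all sufficiently negative $s$. This contradicts $D\ge0$. Therefore $g\equiv0$. ∎

### A.5 Proof for Theorem 1

Let $\hat\Phi I=\Phi I/\Phi I(\frac12)$, a continuous map of $\mathcal K$ into itself. We show that the nested compact sets $\hat\Phi^t\mathcal K$ shrink to the point $I_*/I_*(\frac12)$. The uniform convergence statements then follow from (2), (F3) and the independence of $\hat Q^t$ and $\hat Q^{t+1}$.

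**The case $\rho=1$.** By compactness, $\hat\Phi$ maps $\bigcap_t\hat\Phi^t\mathcal K$ onto itself. Each point of this set therefore lies on a two-sided orbit of $\Phi$. By Lemma 4, the set is a single point.

*Summands.* By Lemma 3, $G$ is a summand of $Z$. With $a=\gamma p_1$, it follows that $aG^{(1)}-G^{(2)}$ is a summand of $\mathcal E$. Let $\Sigma$ be an independent positive stable variable with $\mathbb Ee^{-x\Sigma}=e^{-x^a}$. Comparing CDFs gives $G^{(2)}\overset d=aG^{(3)}+a\log\Sigma$. Hence $a(G^{(1)}-G^{(3)})$ is a summand of $\mathcal E$.

*Tails.* A maximum is at least an average, so $\Lambda_*(-\theta)\le n\sum_j\Lambda_*(-w_j\theta/n)$ for $\theta\ge0$. Finiteness near zero therefore extends to all negative arguments. Thus $\kappa(\mathcal E)=1/a$ and $\kappa(-\mathcal E)=1$. Since $\mathcal E$ is log-concave, the stated tails follow.

*Gumbel initialization.* Take $\beta=1$. The function $I_G(u)=-u\log u$ is concave. Jensen's inequality in $F_*(x)=\mathbb E\exp(-We^{-x})$ gives $F_*'\le I_G(F_*)$, that is, $I_*\le I_G$. By monotonicity and (F2),
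$$
I_*(u)\le\Phi^tI_G(u)\le1-u .
$$
Every subsequential limit is a multiple of $I_*$, and these bounds force the multiple to be one. So $\beta_t\sim(\gamma p_1)^t$.

**The case $\rho>1$.** Every $I\in\mathcal K$ has $\kappa\ge2$. By (4), $\kappa(\hat\Phi^tI)\to\infty$ uniformly on $\mathcal K$. Choose $t_0$ with $\kappa>M_0$ on $\hat\Phi^{t_0}\mathcal K$. The open sets $\{J:h_J(u)>M_0\}$ increase with $u$ and cover this compact set, so a single $u_0$ works for all of it. The set contains $I_*/I_*(\frac12)$ and all later iterates.

For $I\in\mathcal K$, put $g_t=\log(\rho^t\Phi^tI/I_*)$ and $V=V_-+V_+$. For $t\ge t_0$, Lemma 2 gives $g_{t+1}=P_tg_t$, where
$$
P_tV\le\tfrac12V+K,\qquad P_t(u,\cdot)\ge\mu\ \text{ whenever }V(u)\le5K.
$$
Here the constant $K$ and the nonzero measure $\mu$ do not depend on $t$ or $I$. Under these two conditions, Hairer & Mattingly (2011) show that $P_t$ contracts the seminorm
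$$
\|g\|=\sup_{u,v}\frac{|g(u)-g(v)|}{2+bV(u)+bV(v)}
$$
by a factor $\chi<1$, where $b>0$ and $\chi$ depend only on $K$ and the mass of $\mu$. Their proof compares two measures at a time, so it needs no measurability in $u$.

By (1), $\|g_{t_0}\|\le C$. Hence $\|g_t\|\le C\chi^t$, which proves the convergence. Moreover $|g_{t+1}(\frac12)-g_t(\frac12)|\le C\|g_t\|$ is summable, so $\sigma(X_t)\sim c\rho^t$. Comparing with (10) gives $\rho<\|w\|_2$. Thus $q>2$ and $\alpha=q/(q-1)\in(1,2)$.

*Tails.* Since $X_*$ has full support, $\Lambda_*$ is eventually positive. Applying (11) and (R) to $\Lambda_*$ and to $\Lambda_*+\frac{\log n}{m-1}$ gives $\Lambda_*(\theta)\asymp\theta^q$. Also $\Lambda_*(-\rho\theta)\le\sum_j\Lambda_*(-w_j\theta)$. This shows first that $\Lambda_*(-\theta)$ is always finite, and then by (R) that it is at most $C\theta^q$ for large $\theta$.

Hence $\Lambda_Y(\theta)\asymp\theta^q$ for each $Y\in\{Z,\mathcal E,-\mathcal E\}$. Finiteness of these functions excludes Gumbel and Logistic summands.

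The function $R(x)=-\log\mathbb P(Y>x)$ is convex, and Chernoff's bound gives $R(x)\ge cx^\alpha$ for large $x$. Conversely, put $\theta=(R(x)-R(0))/(2x)$. Then $R'\ge2\theta$ on $[x,\infty)$, so
$$
c\theta^q\le\Lambda_Y(\theta)\le\theta x+\log2 .
$$
Thus $\theta\le Cx^{1/(q-1)}$ and $R(x)\le Cx^\alpha$. ∎

### A.6 Proof for Theorem 2

**Part 1.** If $\rho=1$, then $G$ is a summand of $X_*$, so $S_*\ge S_G$ on $[0,1)$. Now (5) gives $\mathcal H(p)\le\log n$.

**A moment recursion.** For Parts 2 and 3 we start from $G$. Suppose $X=G+\log W$, with $W$ independent of $G$ and $\mathbb EW=1$. Up to translation, $\Phi X$ equals $X'=G+\log W'$, where
$$
W'=\frac1n\sum_{i=1}^nB^{(i)},\qquad B=W\exp\sum_{j\ge2}\big(w_jX^{(j)}-\Lambda_X(w_j)\big).
$$
Here $\mathbb EB=1$. For $0<\nu\le1$, symmetry, subadditivity of $x^\nu$ and Jensen's inequality give
$$
\mathbb EW'^{\,1+\nu}=\mathbb E\big[B^{(1)}W'^{\,\nu}\big]\le1+n^{-\nu}\,\mathbb EB^{1+\nu}. \tag{16}
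$$
Integrating $(\Lambda_X/\theta)'=S_X/\theta^2$ from $w_j$ to $(1+\nu)w_j<1$ gives
$$
\mathbb EB^{1+\nu}\le\mathbb EW^{1+\nu}\exp\Big(\nu\sum_{j\ge2}S_X((1+\nu)w_j)\Big). \tag{17}
$$

**Part 2.** All constants here are absolute. Take $\nu=\min(1,5/\log n)$, so that $n^{-\nu}\le\frac12$. We show that the conditions
$$
\mathbb EW^{1+\nu}\le4,\qquad\mathbb P(3\le X\le5)\ge0.01 \tag{18}
$$
are preserved. They hold for $G$.

Under (18), (F1) gives $\sigma(X)\le C$, and Chebyshev's inequality gives $\mathbb EX\ge-C$. The convex function $\varphi=\Lambda_{\log W}$ satisfies $\varphi(1)=0$ and $\varphi(\theta)\ge\theta\,\mathbb E\log W\ge-C$ on $[0,1]$. So $\varphi'(\theta)\le C/(1-\theta)$, and hence $S_X(\theta)\le C/(1-\theta)$. For small $\theta$, log-concavity and $\sigma(X)\le C$ give $S_X(\theta)\le\Lambda_{X-\mathbb EX}(2\theta)\le C\theta^2$. Together,
$$
S_X(\theta)\le C_1\,\theta^2/(1-\theta)\qquad(0\le\theta<1). \tag{19}
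$$

By hypothesis $\nu\mathcal H\le5c_0$. If $c_0\le1/60$, then $\nu w_j\le(1-w_j)/2$ for all $j\ge2$. This is immediate when $w_j\le\frac13$, and otherwise it follows from $\nu w_j^2/(1-w_j)\le10c_0$. The exponent in (17) is therefore at most $16C_1\nu\mathcal H\le80C_1c_0$. Choose $c_0$ so that this is at most $\log\frac32$. Then $\mathbb EB^{1+\nu}\le6$, and (16) gives $\mathbb EW'^{\,1+\nu}\le4$.

The variable $X'$ is the maximum of $n$ independent variables with tail $\bar F(x)=\mathbb E[1-\exp(-Be^{-x}/n)]$. From $y-y^{1+\nu}\le1-e^{-y}\le y$ we get
$$
n\bar F(5)\le e^{-5},\qquad n\bar F(3)\ge e^{-3}\big(1-6(e^{-3}/n)^\nu\big)\ge e^{-3}/2 .
$$
Hence $\mathbb P(3\le X'\le5)\ge1-\exp(-e^{-3}/2)-e^{-5}>0.01$, and (18) is preserved.

So $\sigma(\Phi^tG)$ is bounded, and (4) forces $\rho=1$. By A.5, $\Phi^tI_G\to I_*$, so (19) holds for $X_*$. This gives $\sum_{j\ge2}S_*(w_j)\le2C_1c_0\log n<\log n$.

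**Part 3.** Choose $\nu=\nu(\eta)$ so small that $\theta_0=(1+\nu)(1-\eta)<1$ and
$$
S_G((1+\nu)x)\le(1+\eta/4)S_G(x)\qquad(0\le x\le1-\eta).
$$
If $\mathbb EW^{1+\nu}\to1$ while $\mathbb EW=1$, then $W\to1$ in probability. For log-concave $X$, (F3) then gives $\Lambda_X''\to\Lambda_G''$ uniformly on $[0,\theta_0]$. Since $S'=\theta\Lambda''$, there is $\delta=\delta(\eta)\in(0,1)$ such that
$$
\mathbb EW^{1+\nu}\le1+\delta\quad\Longrightarrow\quad S_X\le(1+\eta/4)S_G\ \text{ on }[0,\theta_0].
$$
Under this condition, the exponent in (17) is at most
$$
\nu(1+\eta/4)^2(1-\eta)\log n\le\nu(1-\eta/4)\log n.
$$
By (16), $\mathbb EW'^{\,1+\nu}\le1+2n^{-\nu\eta/4}\le1+\delta$ for $n\ge n_0(\eta)$. So the condition holds at every iteration. The entropy bound near $\theta=0$ bounds the variance. As in Part 2, we conclude that $\rho=1$ and $\sum_{j\ge2}S_*(w_j)\le(1+\eta/4)\mathcal H<\log n$. ∎

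### A.7 Proof for Theorem 3

Center $X_t$ and $X_*$. Write $I_t,\Lambda_t,S_t$ for the functions of $X_t$, so that $\Lambda_t\ge0$ is nondecreasing on $[0,\infty)$. Put $\tau_t=\sigma(X_t)/\sigma(X_*)$. By A.5, $X_t/\tau_t\to X_*$ in law and $\tau_{t+1}/\tau_t\to1$. By (2), it suffices to prove
$$
\log(1/\tau_t)\sim\log(1/w_2)\,\log_2\log t. \tag{20}
$$

**Step 1: three estimates.** For $0\le x<1/w_2$, define
$$
\psi(x)=\sum_{j\ge2}\Lambda_*(w_jx)+\log n-x\,\mathbb E\Phi X_* .
$$
Letting $x\uparrow1$ in (6) and (7) gives $\psi(1)=0$. Therefore
$$
\psi'(1)=\psi'(1)-\psi(1)=\sum_{j\ge2}S_*(w_j)-\log n<0.
$$
Fix $b>1$ so close to one that $w_2\le b^{-4}$ and $\psi<0$ on $[b,b^3]$. Let $K\ge4$ be the integer with $b^{-K-1}<w_2\le b^{-K}$. Constants may now depend on $b$. For all sufficiently large times:

1. If $\theta\tau_t\in[b,b^3]$, then $\Lambda_{t+1}(\theta)\le\Lambda_t(\theta)-c$.
2. If $0\le\theta\tau_t\le1/b$, then $\Lambda_t(\theta)\le C$ and $S_t(\theta)\le C$.
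3. If $t\ge s$, then $\tau_t\le b\tau_s$.

For the first, (6) and (F3) bound the increment by $\psi(\theta\tau_t)+o(1)$. The second follows from (F3).

For the third, fix $\eta>0$. For large $s$ we have $\log(\tau_sI_s/I_*)\ge-\eta V_-$. This holds on compact intervals by convergence, near $0$ by (1), and near $1$ by monotonicity of hazard rates. By (12),
$$
\tau_sI_t(\tfrac12)\ge e^{-\eta(2+4m^2)}I_*(\tfrac12)\qquad(t\ge s).
$$
Since $\tau_tI_t(\frac12)\to I_*(\frac12)$, taking $\eta$ small proves the claim.

Shift time and rescale so that the three estimates hold from time $0$ and $\tau_0=1$. By (6), $\Lambda_0$ still grows at most polynomially.

Let $T_k$ be the first time with $\tau_t\le b^{-k}$. For $T_k\le t<T_{k+1}$ we have $b^{k+2}\tau_t\in[b,b^3]$. By the first estimate and $\Lambda_t\ge0$, every $T_k$ is finite and
$$
\Lambda_t(b^{k+2})\ge c\,(T_{k+1}-t)\qquad(T_k\le t\le T_{k+1}). \tag{21}
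$$
The second estimate applies at $\theta=b^k$ for all $t\ge T_{k+2}$.

**Step 2: upper bound on $T_k$.** For $k\ge0$ and $k\ge K$ respectively, define the finite nondecreasing sequences
$$
B_k=\max\big(1,\ T_{k+2},\ \sup_t\Lambda_t(b^k)\big),\qquad E_k=\Lambda_0(b^k)+B_{k-K}^2 .
$$
Summing (6) and using $\mathbb E\Phi X_s\ge0$ gives
$$
\Lambda_t(b^k)\le\Lambda_0(b^k)+t\log n+m\sum_{s<t}\Lambda_s(b^{k-K})\le C(t+E_k).
$$
With (21), this yields $T_{k+2}\le C(T_{k+1}+E_{k+3})$. It also yields $\sup_t\Lambda_t(b^k)\le C(T_{k+2}+E_k)$. Therefore $B_k\le C(B_{k-1}+E_{k+3})$, and iteration gives $B_k\le C^kE_{k+3}$. Since $\Lambda_0$ grows polynomially,
$$
\log B_k\le Ck+2\log B_{k-K+3}.
$$
Hence
$$
\log T_k\le C\,2^{k/(K-3)}. \tag{22}
$$

**Step 3: lower bound on $T_k$.** Put $\Delta_i=T_{i+1}-T_i$. Since $\tau_{t+1}/\tau_t\to1$, we have $\Delta_i\to\infty$.

For $T_i\le t<T_{i+1}$, integrate $(\Lambda_t/\theta)'=S_t/\theta^2$ from $b^{i-2}$ to $b^{i+2}$. This gives $\Lambda_t(b^{i+2})\le b^4(C+S_t(b^{i+2}))$. By (21),
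$$
S_t(b^{i+2})\ge c\,(T_{i+1}-t)-C.
$$
Now sum (3) at $\theta=b^{k+K+3}$ up to time $T_{k+K+5}$, when the entropy is at most $C$. Since $w_2\theta\ge b^{k+2}$,
$$
C+T_{k+K+5}\log n\ \ge\sum_{t<T_{k+1}}S_t(b^{k+2})\ \ge\ c\sum_{i=0}^k\Delta_i^2-CT_{k+1}.
$$
Thus $T_{k+K+5}\ge c\sum_{i\le k}\Delta_i^2$ for large $k$.

Because $\Delta_i\to\infty$, this first gives $T_{k+K+5}\ge2T_k$ for large $k$. So $x_k=T_k/k^2\to\infty$. By Cauchy–Schwarz it also gives $T_{k+K+5}\ge cT_k^2/k$, so $x_{k+K+5}\ge x_k^2$ for large $k$. Hence, for large $k$,
$$
\log T_k\ge c\,2^{k/(K+5)}. \tag{23}
$$

**Step 4: conclusion.** For $T_k\le t<T_{k+1}$ we have $\log(1/\tau_t)=k\log b+O(1)$. By (22) and (23), every limit point of $\log(1/\tau_t)/\log_2\log t$ lies between $(K-3)\log b$ and $(K+5)\log b$. Both bounds tend to $\log(1/w_2)$ as $b\downarrow1$. This proves (20). ∎
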